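# An O(m + n^{1+o(1)}) Algorithm for Node Weighted Matching on Path Graphs and the Inverse Spanning Tree Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We are given a graph with n nodes, m arcs and real arc costs, together with a spanning tree T. The inverse spanning tree problem asks for a change of the costs, of least total absolute value, that makes T a minimum spanning tree. Its dual is a node weighted matching problem on a bipartite graph called the path graph. Ahuja and Orlin solved both problems in O(n² log n) time. Recent network flow algorithms bring this down to m^{1+o(1)} time, or O(m log^{O(1)} m) expected time.

We remove the factor that multiplies m. Let k < n be the least number of arcs whose costs must change. On a word RAM with unit-time comparison of costs, we solve both problems in O(m + k^{1+o(1)}) time deterministically, and in O(m + k log^{O(1)} k) expected time. The deterministic bound is linear, and hence optimal, whenever m ≥ n^{1+ε} for a fixed ε > 0. The main step is a deterministic O(m + k log⁴ k) algorithm that selects O(k log k) arcs and allows all other arcs to be ignored. We also show that maximum bipartite matching reduces in linear time to node weighted matching on path graphs. The second term of our bounds is therefore, up to logarithmic factors, the cost of bipartite matching.

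## 1. INTRODUCTION

Let G be a connected undirected graph with n nodes and m arcs, where parallel arcs and loops are allowed. Each arc h has a real cost c_h. Fix a spanning tree T of G. We write L for the set of tree arcs, R for the set of nontree arcs, and V = L ∪ R. For j ∈ R, let P[j] be the set of arcs on the path in T between the endpoints of j. Throughout, log x stands for max{1, log₂ x}. We begin with three definitions.

**Path Graph.** This is the bipartite graph G′ with *left nodes* L, *right nodes* R, and an edge (i, j) whenever i ∈ P[j]. We say "arc" for G and "edge" for G′. The path graph can have Θ(nm) edges, and it is given implicitly by G and T.

**Node Weighted Matching Problem on the Path Graph.** Give each left node i the weight −c_i and each right node j the weight c_j, and find a matching whose matched nodes have least total weight. Equivalently, find a matching M of largest *gain* g(M) = Σ_{(i,j)∈M} (c_i − c_j). Any real node weights can be written in this form.

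**Inverse Spanning Tree Problem.** Find a cost vector d for which T is a minimum spanning tree and the *deviation* ‖d − c‖ = Σ_h |d_h − c_h| is least.

Sokkalingam, Ahuja and Orlin [1999] solved the inverse problem in O(n³) time. Ahuja and Orlin [1998] represented the path graph by a network with O(m log n) arcs and solved both problems in O(n² log n) time. Hochbaum [2003] treated convex deviation functions and matched this bound for absolute deviations. She also gave a weakly polynomial algorithm based on unweighted matchings in path graphs. Dell'Amico, Maffioli and Malucelli [2003] and Bérczi, Mendoza-Cadena and Soto [2025] studied the problem for matroids.

Faster bounds follow from progress on network flows, which began with the almost-linear algorithm of Chen et al. [2022]. Consider maximum flow in a network with N nodes and arcs and polynomially bounded integer capacities. Van den Brand et al. [2023, Theorem 1.1] solve it deterministically in N^{1+o(1)} time. Wice [2026, Theorem 2.1] solves it by a Las Vegas algorithm in O(N log^{O(1)} N) expected time. Combined with the representation of Ahuja and Orlin and standard techniques, these results solve our two problems in m^{1+o(1)} time and in O(m log^{O(1)} m) expected time. We regard these as the best previous bounds. Neither is linear at any density.

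To state our result, let k be the least number of costs that must be changed, by any amounts, to make T a minimum spanning tree. Clearly k ≤ n − 1. Let B(N) bound the time to find a maximum cardinality matching in an explicitly given bipartite graph with at most N nodes and edges. We assume that B is nondecreasing, B(N) ≥ N and B(2N) = O(B(N)). We show in Theorem 3 that both problems can be solved in time

O(m + B(k log⁴ k) log k).

The algorithm does not need to know k, and it is deterministic apart from the matching subroutine. The bounds compare as follows.

| | Best previous bound | This paper (k < n) |
|---|---|---|
| Deterministic | min{O(n² log n), m^{1+o(1)}} | O(m + k^{1+o(1)}) |
| Las Vegas, expected | O(m log^{O(1)} m) | O(m + k log^{O(1)} k) |

The O(n² log n) entry is for simple graphs. Our deterministic bound is O(m) whenever m ≥ n^{1+ε} for a fixed ε > 0. It is also O(m) on graphs of any density when k ≤ m^{1−ε}. Our expected bound is O(m) whenever m ≥ n log^γ n, for a suitable constant γ. Since the input must be read, these bounds are optimal in the stated ranges. When m and k are both of order n, we gain nothing over the flow-based bounds. Theorem 4 shows that this case contains the general bipartite matching problem.

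Our model is the word RAM with Θ(log m)-bit words. Costs are only compared and copied, at unit cost, so their magnitudes play no role. We treat only the deviation defined above, in which all arcs count equally.

The main new ingredient is a selection rule. We first find at most 2k arcs that meet all violated optimality conditions. These arcs then take turns, for O(log k) rounds, each choosing its best remaining neighbor in the path graph. We prove that these arcs and their choices determine an exact optimum of the whole problem. We then show how to make the choices with only constant work for each of the other arcs, on average.

Several ideas come from earlier work. Section 3 uses the heavy paths of Sleator and Tarjan [1983] as Ahuja and Orlin do. It also uses biclique compression, as in Feder and Motwani [1995], and divide and conquer on cost thresholds, as in Spencer and Mayr [1984] and Hochbaum and Queyranne [2003]. The doubling argument for our selection rule resembles the analysis of greedy load balancing by Azar, Naor and Rom [1995]. Doron-Arad, Kulik and Shachnai [2023] use repeated greedy matchings to build small representative sets for a different problem. Our partition of the tree is in the style of Frederickson [1985]. Eppstein [2003] used spanning tree verification and contraction to handle inverse problems with few violations.

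Section 2 gives the optimality conditions. Section 3 solves both problems with O(log m) unweighted matchings. Section 4 develops the faster algorithm, and Section 5 gives the reduction from bipartite matching.

## 2. OPTIMALITY CONDITIONS FOR THE INVERSE SPANNING TREE PROBLEM

By the path optimality conditions, T is a minimum spanning tree for d exactly when

d_i ≤ d_j for every edge (i, j) of G′. (1)

We call such a vector *feasible*. If d is feasible and (i, j) is an edge, then c_i − c_j ≤ (c_i − d_i) + (d_j − c_j). Summing over a matching M gives

g(M) ≤ ‖d − c‖. (2)

A *certificate* is a pair (d, M), with d feasible and M a matching of G′, such that

c_j ≤ d_j = d_i ≤ c_i for all (i, j) ∈ M, and d_h = c_h for every unmatched h. (3)

For a certificate, (2) holds with equality, so d and M are both optimal. This is the duality used by Ahuja and Orlin [1998]. Our algorithms output certificates and thus solve both problems at once.

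A *cover* of a graph is a set of nodes that meets every edge. The *violation graph* H consists of the edges (i, j) of G′ with c_i > c_j.

**Property 1.** *The number k is both the size of a minimum cover of H and the size of a maximum matching of H.*

**Proof.** The arcs changed by a feasible vector form a cover of H. Conversely, given a cover, lower its tree arcs to the smallest input cost and raise its nontree arcs to the largest. The resulting vector is feasible. The statement about matchings is König's theorem. ♦

For a real number λ, let H_λ be the subgraph of G′ induced by the left nodes with c_i > λ and the right nodes with c_j ≤ λ. Every edge of H_λ is an edge of H.

For K ⊆ V, let G′[K] and H_λ[K] be the subgraphs induced by the nodes that lie in K. Then G′[K] is itself a path graph. It arises by contracting the tree arcs outside K and deleting the nontree arcs outside K, which takes O(m) time. We call this smaller input *the instance K*.

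We say that K is a *kernel* if, for every λ, every minimum cover of H_λ[K] is also a cover of H_λ.

**Lemma 1.** *Let K be a kernel, and let (d, M) be a certificate for the instance K. Set d_h = c_h for h ∉ K. Then (d, M) is a certificate for the whole instance.*

**Proof.** Condition (3) is clear, so we need only prove feasibility. For each λ define

Z_λ = {i ∈ K ∩ L : d_i ≤ λ < c_i} ∪ {j ∈ K ∩ R : c_j ≤ λ < d_j}.

An edge (i, j) of H_λ[K] with no end in Z_λ would have d_i > λ ≥ d_j, contrary to feasibility for the instance K. So Z_λ covers H_λ[K]. Every node of Z_λ has a changed cost and is therefore matched. By (3), its matching edge lies in H_λ[K] and has exactly one end in Z_λ. Thus H_λ[K] has a matching of size |Z_λ|, and Z_λ is a minimum cover. Since K is a kernel, Z_λ covers H_λ.

Suppose that d_i > d_j for some edge (i, j) of G′, and take λ = d_j. By (3), we have c_j ≤ d_j = λ < d_i ≤ c_i. Hence (i, j) is an edge of H_λ with no end in Z_λ, a contradiction. ♦

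## 3. AN m^{1+o(1)} ALGORITHM

This section reduces both problems to O(log m) explicit bipartite matching problems. The techniques are standard. We give the proofs because Section 4 applies the reduction, in exactly this form, to a kernel.

### Matchings in Induced Subgraphs

We use two known facts. The first is the heavy path numbering of Ahuja and Orlin [1998, Section 4], which is based on Sleator and Tarjan [1983].

**Property 2.** *In O(n) time, the tree arcs can be numbered so that every P[j] is a union of O(log n) intervals. These intervals can be listed in O(log n) time.*

The second concerns the Beneš network (Beneš [1964]; see Leighton [1992, Section 3.2]). For q a power of two, this is an acyclic digraph with q inputs, q outputs and O(q log q) nodes and arcs. It can be built in O(q log q) time. Every bijection from its inputs to its outputs is realized by q node-disjoint directed paths.

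**Lemma 2.** *Given disjoint sets S_1, …, S_p ⊆ V, we can find a maximum matching and a minimum cover of every G′[S_t] in a total of O(B(m log³ m)) time.*

**Proof.** Split each interval in Property 2 into O(log n) dyadic intervals. For a dyadic interval D and an index t, let X be the set of tree arcs of S_t numbered in D. Let Y be the set of nontree arcs of S_t whose decomposition uses D. If both sets are nonempty, call (X, Y) a *block*.

The edge set of G′[S_t] is the union of the sets X × Y over its blocks. Each node lies in O(log² m) blocks. We can therefore list all blocks in O(m log² m) time by radix sorting.

For each block take a smallest Beneš network with at least max{|X|, |Y|} inputs. Add an arc from each node of X to its own input, and an arc to each node of Y from its own output. The resulting digraph Γ has size O(m log³ m).

A directed path in Γ from L to R passes through one Beneš network, so its ends are adjacent in some G′[S_t]. Conversely, take a matching in the union of the graphs G′[S_t], and assign each of its edges to a block containing it. The routing property turns the matching into node-disjoint paths. It thus suffices to find a largest family of node-disjoint paths from L to R in Γ.

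Split every node z of the Beneš networks into z⁺ and z⁻, and let M° consist of the edges z⁺z⁻. Write i⁺ = i for i ∈ L and j⁻ = j for j ∈ R. Let F be the bipartite graph consisting of M° and an edge y⁺z⁻ for each arc (y, z) of Γ.

The M°-augmenting paths in F correspond exactly to the directed paths from L to R in Γ. Hence a family of r disjoint paths gives a matching of size |M°| + r. Conversely, if M is a maximum matching of F, then M △ M° contains |M| − |M°| disjoint augmenting paths. So one call to the matching algorithm gives all the required matchings.

For the covers we use König's construction. Search along alternating paths from the unmatched left nodes, and take the unreached left nodes together with the reached right nodes. The search scans a block only when it first reaches a left node of that block, so it takes O(m log² m) time. ♦

### Finding the Optimal Costs

Call U ⊆ V *closed* if, for every edge (i, j) of G′, i ∈ U implies j ∈ U. A vector d is feasible exactly when all sets {h : d_h > λ} are closed. Moreover,

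‖d − c‖ = ∫ |{h : d_h > λ} △ {h : c_h > λ}| dλ. (4)

Let v_1 < … < v_q be the distinct costs. Put A_0 = V and A_t = {h : c_h > v_t} for 1 ≤ t ≤ q. Call a closed set U *t-optimal* if it minimizes |U △ A_t| among closed sets.

We shall construct a chain V = U_0 ⊇ U_1 ⊇ … ⊇ U_q = ∅ in which each U_t is t-optimal. Given this chain, set d_h = v_t for h ∈ U_{t−1} ∖ U_t. This vector is feasible and minimizes the integrand of (4) for every λ, so it is optimal.

**Lemma 3.** *Let s < t < u, and suppose that U_s ⊇ U_u are s-optimal and u-optimal, respectively. Put S = U_s ∖ U_u, and let Z be a minimum cover of H_{v_t}[S]. Then U_u ∪ (Z △ (A_t ∩ S)) is t-optimal.*

**Proof.** Define σ_t(h) = −1 for h ∈ A_t and σ_t(h) = 1 otherwise, and extend σ_t to sets by summation. Then |U △ A_t| = |A_t| + σ_t(U), and σ_s ≤ σ_t ≤ σ_u. Unions and intersections of closed sets are closed.

Let W be t-optimal. We have

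σ_t(W ∖ U_s) ≥ σ_s(W ∖ U_s) = σ_s(W ∪ U_s) − σ_s(U_s) ≥ 0.

So W ∩ U_s is t-optimal, and we may assume W ⊆ U_s. Similarly,

σ_t(U_u ∖ W) ≤ σ_u(U_u ∖ W) = σ_u(U_u) − σ_u(U_u ∩ W) ≤ 0.

So W ∪ U_u is t-optimal. Hence some t-optimal set lies between U_u and U_s.

For X ⊆ S, the set U_u ∪ X is closed exactly when X is closed in G′[S]. It remains to minimize |X △ (A_t ∩ S)| over such X. If X is closed in G′[S], every edge (i, j) of H_{v_t}[S] has i ∉ X or j ∈ X. Therefore X △ (A_t ∩ S) meets all these edges, and its size is at least |Z|.

The set X = Z △ (A_t ∩ S) attains this bound. To see that it is closed, let (i, j) be an edge of G′[S] with i ∈ X. The left nodes of Z all lie in A_t, so i ∈ A_t ∖ Z. If j ∈ A_t, then j ∉ Z, and so j ∈ X. Otherwise (i, j) is an edge of H_{v_t}[S], so j ∈ Z, and again j ∈ X. ♦

The sets U_0 = V and U_q = ∅ are 0-optimal and q-optimal. Starting with the index interval [0, q], we apply Lemma 3 at the midpoint and recurse on both halves. At one level of the recursion the sets S are disjoint, and each H_{v_t}[S] is an induced subgraph of G′. One use of Lemma 2 therefore serves the whole level. There are O(log m) levels.

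### Finding the Matching

Let d be optimal. Then d_i ≤ c_i for i ∈ L and d_j ≥ c_j for j ∈ R. Otherwise, resetting the offending entry to its input value would preserve (1) and reduce the deviation.

Call an edge (i, j) *tight* if d_i = d_j. To obtain (3), we need a matching of tight edges that matches every node with a changed cost.

Let X be any set of changed left nodes, and let Y be the set of their neighbors along tight edges. Raising d on X ∪ Y by a small δ > 0 preserves feasibility and changes the deviation by at most δ(|Y| − |X|). Hence |Y| ≥ |X|. By Hall's theorem, some matching M′ of tight edges matches all changed left nodes.

We find M′ by Lemma 2, using one set for each value of d. The set consists of the changed left nodes and all right nodes that have this value. Symmetrically, we find a matching M″ of tight edges that matches all changed right nodes.

By the theorem of Mendelsohn and Dulmage [1958], M′ ∪ M″ contains a matching that matches the left nodes of M′ and the right nodes of M″. It is found in linear time by keeping either the M′-edges or the M″-edges of each component. Together with d, it forms a certificate. We have proved the following.

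**Theorem 1.** *A certificate can be computed in O(B(m log³ m) log m) time.*

## 4. AN O(m + k^{1+o(1)}) ALGORITHM

We now construct a kernel with O(k log k) arcs. We first show how a small cover of H yields a small kernel. We then implement the construction and show how to find the cover.

### Selecting a Kernel

Suppose that some nodes of G′ are declared *available*. A *best neighbor* of a left node is an available neighbor of least cost. A best neighbor of a right node is an available neighbor of greatest cost. Ties are broken arbitrarily.

Let C be a nonempty cover of H, and put r = ⌊log₂ |C|⌋ + 3. The procedure in Figure 1 returns a set of at most (r + 1)|C| nodes.

```
procedure select(C);
begin
    K := C; make exactly the nodes outside C available;
    for round := 1 to r do
        for each h in C do
            if h has an available neighbor in G' then
                h takes a best neighbor y, which is added to K
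                and becomes unavailable;
    return K;
end;
```

**Figure 1. Selecting a kernel.**

The procedure does not depend on λ. The next lemma shows that it nevertheless works for all thresholds at once.

**Lemma 4.** *The set K returned by select(C) is a kernel.*

**Proof.** Fix λ and a minimum cover Z of H_λ[K]. Suppose that an edge (i, j) of H_λ has no end in Z. Then one of its ends lies outside K.

Assume first that j ∉ K. Since C covers H and C ⊆ K, we have i ∈ C.

Let D be the set of left nodes of H_λ that lie in C ∖ Z, so that i ∈ D. For 1 ≤ t ≤ r, let D_t consist of the members of D that take a node of cost at most λ in round t. Let Y_t be the set of nodes so taken. The sets Y_t are disjoint, they avoid C, and |Y_t| = |D_t|.

Each node of Y_t is adjacent in H_λ[K] to the node that took it, and that node is not in Z. Hence Y_t ⊆ Z. Also, j has cost at most λ and is always available. So i ∈ D_t for every t, and in particular |D_r| ≥ 1.

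Fix s < r, and let Y = Y_{s+1} ∪ … ∪ Y_r. We claim that

(Z ∖ Y) ∪ D_s is a cover of H_λ[K].

It suffices to consider an edge (i′, y) of H_λ[K] with y ∈ Y and i′ ∉ Z. Since y ∉ C, we have i′ ∈ C, and thus i′ ∈ D. The node y was available throughout round s. In that round, i′ therefore took a node of cost at most c_y ≤ λ. So i′ ∈ D_s, which proves the claim.

Since Z is a minimum cover and Y ⊆ Z, the claim implies

|D_s| ≥ |D_{s+1}| + … + |D_r| for every s < r. (5)

By (5), the sum |D_s| + … + |D_r| at least doubles whenever s decreases by one. Consequently,

|C| ≥ |D_1| ≥ |D_2| + … + |D_r| ≥ 2^{r−2} > |C|,

a contradiction.

If instead i ∉ K, the same argument applies with left and right exchanged, and with "cost greater than λ" in place of "cost at most λ". ♦

### Finding Best Neighbors

We cannot afford to sort the arcs, or to store each nontree arc in a logarithmic number of places. The following structure stores each nontree arc in at most two heaps.

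**Lemma 5.** *Let U ⊆ V, and suppose that all nodes of G′ are initially available. After O(m + |U| log m) preprocessing time, each of the following operations takes O(log² m) time:*

*(a) make a given node unavailable;*

*(b) find a best neighbor of a given node of U, or report that there is none.*

**Proof.** To answer queries for right nodes, keep the tree arcs in a tournament tree, ordered as in Property 2. It is built in O(n) time. A deletion takes O(log m) time, and a query consists of O(log m) range maximum computations.

For left nodes, contract all tree arcs outside U, and ignore the nontree arcs that are then loops. The contracted tree has at most |U| + 1 nodes. Form its centroid decomposition: choose a node whose removal leaves components of at most half the size, and recurse on these components. The decomposition has depth O(log m).

For each centroid g, let T_g be the subtree in which g was chosen. Root T_g at g and list its nodes in preorder. For each arc i of T_g, the nodes below i form an interval I(g, i) of this list. Each node and each arc belongs to O(log m) of the trees T_g. All lists and intervals are computed in O((|U| + 1) log m) time.

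Create one *bucket* (g, x) for each node x of each T_g. Buckets are addressed by x and the depth of g.

Let j be a nontree arc with distinct endpoints x and y in the contracted tree. Let g be the lowest common ancestor of x and y in the centroid decomposition. It can be found in O(1) time after linear preprocessing (Harel and Tarjan [1984]). Put j in the buckets (g, x) and (g, y).

The path from x to y lies in T_g and passes through g. Therefore a tree arc i ∈ U belongs to P[j] exactly when i is an arc of T_g and I(g, i) contains x or y. It follows that the neighbors of i are exactly the members of the buckets (g, x) for which i is an arc of T_g and x ∈ I(g, i).

Make each bucket a binary heap ordered by cost, with pointers from arcs to their positions. A heap can be built in time linear in its size, so this takes O(m + |U| log m) time in all. For each g, build a tournament tree over the minima of its buckets, in preorder.

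A deletion updates two heaps and two leaves of a tournament tree, in O(log m) time. A query for i computes one range minimum in each of O(log m) tournament trees, in O(log² m) time. ♦

We also use this structure to compute greedy matchings. The operation *sweep(U)* starts with the empty matching and regards exactly the unmatched nodes as available. It examines the nodes of U one at a time. If the current node is unmatched and has a best neighbor, it matches the two, provided that the edge between them lies in H.

**Property 3.** *The operation sweep(U) takes O(m + |U| log² m) time. It returns a matching of H, necessarily of size at most k, such that every edge of H with an end in U has a matched end.*

**Proof.** Lemma 5 gives the running time, and Property 1 gives the size. Suppose that an edge of H joins h ∈ U to y, and that both nodes are unmatched at the end. Then y was available when h was examined. The best neighbor of h was at least as good as y, so it too was joined to h in H. Thus h would have been matched. ♦

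The nodes matched by sweep(L) form a cover of H of size at most 2k. This already gives a kernel in O(m + n log³ m) time. To replace n by k, we need to find a cover without examining every tree arc by a query.

### Finding a Small Cover in Linear Time

We use the following result on *tree path maxima*. Given a tree with n nodes and real arc costs, and a list of p pairs of nodes, one can find a costliest arc on the path between each pair in a total of O(n + p) time. The algorithm is deterministic, runs on the word RAM, and only compares costs (Komlós [1985], King [1997], Hagerup [2009]).

**Lemma 6.** *A cover of H of size O(k log² m) can be found in O(m) time.*

**Proof.** Let ℓ = ⌈log m⌉². We first divide T into small pieces.

Root T and process its nodes from the leaves upward. The *size* of a node is one plus the sum of the sizes of its unmarked children. Mark a node if its size is at least ℓ. This marks at most n/ℓ nodes, and every component formed by the unmarked nodes has fewer than ℓ nodes.

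Next mark the root and all lowest common ancestors of marked nodes. There are now at most 2n/ℓ + 1 marked nodes, and they are closed under taking lowest common ancestors. All this takes O(n) time.

Each component I of unmarked nodes is adjacent to one marked node above it. It is adjacent to at most one marked node below it, since two such nodes would have their lowest common ancestor in I. The tree arcs with an endpoint in I form a *piece*, whose *interior* is I. An arc with two marked endpoints forms a piece by itself, with empty interior.

The pieces are subtrees that partition L, and each has at most ℓ arcs. If a piece has two marked nodes, its *spine* is the path between them. A spine is determined by its lower marked node, so there are at most 2n/ℓ + 1 spines.

We need one observation about a piece Q and a nontree arc j:

(*) If P[j] meets Q and j has no endpoint in the interior of Q, then P[j] ∩ Q is the spine of Q.

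Indeed, P[j] ∩ Q is a path. All tree arcs at an interior node belong to Q, so this path can end at an interior node only if that node is an endpoint of j. Under the hypothesis of (*), both of its ends are therefore marked.

Call Q *exposed* if H has an edge (i, j) such that i ∈ Q and j has an endpoint in the interior of Q. Choose one such edge for each exposed piece. The chosen edges have distinct left nodes, and each right node occurs in at most two of them. At least half of them therefore form a matching of H. By Property 1, at most 2k pieces are exposed.

We find the exposed pieces as follows. Let j have endpoints x and y, where x lies in the interior of Q. Then P[j] ∩ Q is the path from x to a node z, where

- z = y, if y is in the interior of Q;
- z is the lower marked node of Q, if that node exists and y is equal to it or descends from it;
- z is the upper marked node of Q in all other cases.

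With preorder intervals, z is found in O(1) time. The piece Q is exposed exactly when one of these paths contains an arc costlier than the corresponding j. There are at most 2m paths, so one tree path maxima computation identifies all exposed pieces in O(m) time.

Now let U contain one costliest arc from each spine, and perform sweep(U). Since |U| ≤ 2n/ℓ + 1, this takes O(m) time. Let C₀ consist of

- all arcs of the exposed pieces;
- all arcs of the pieces that contain a matched tree arc;
- all matched nontree arcs.

Then |C₀| ≤ 2kℓ + kℓ + k.

To see that C₀ covers H, let (i, j) be an edge of H, and let Q be the piece containing i. If Q is exposed, then i ∈ C₀. Otherwise (*) shows that P[j] ∩ Q is the spine of Q. Let i* be the member of U on this spine. Then i* ∈ P[j] and c_{i*} ≥ c_i > c_j, so (i*, j) is an edge of H. By Property 3, either i* or j is matched. In the first case i ∈ C₀, and in the second j ∈ C₀. ♦

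### Worst-Case Complexity

Figure 2 gives the complete algorithm.

```
algorithm inverse-tree;
begin
    find a cover C0 of H by Lemma 6;
    let C be the set of nodes matched by sweep(C0);
    if C is empty then return d = c and the empty matching;
    K := select(C);
    compute a certificate (d, M) for the instance K by Theorem 1;
    set d_h := c_h for every h outside K;
    return (d, M);
end;
```

**Figure 2. The algorithm for both problems.**

Every edge of H has an end in C₀. By Property 3, the set C is therefore a cover of H with |C| ≤ 2k. It is found in O(m + k log⁴ m) time. If C is empty, then H has no edges, and the empty set is a kernel.

Otherwise, select(C) performs O(k log k) operations of Lemma 5 with U = C, counting the initial deletions. It takes O(m + k log³ m) time and returns O(k log k) arcs, which form a kernel by Lemma 4.

Finally, k log⁴ m = O(m + k log⁴ k). Indeed, if k ≤ √m the left side is O(m), and otherwise log m ≤ 2 log k. This gives our first main result.

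**Theorem 2.** *A kernel with O(k log k) arcs can be found deterministically in O(m + k log⁴ k) time.*

On the instance K, Theorem 1 takes O(B(k log⁴ k) log k) time. Lemma 1 shows that the extended pair is a certificate for the whole instance. Bipartite matching is a maximum flow problem with unit capacities, so the flow algorithms quoted in Section 1 bound B. The algorithm of Hopcroft and Karp [1973] gives B(N) = O(N^{3/2}). Substituting these bounds yields the main theorem.

**Theorem 3.** *On a word RAM with unit-time comparison of costs, the node weighted matching problem on the path graph and the inverse spanning tree problem can both be solved in O(m + B(k log⁴ k) log k) time, where k ≤ n − 1. In particular, they can be solved*

*(a) deterministically in O(m + k^{1+o(1)}) time, using van den Brand et al. [2023];*

*(b) by a Las Vegas algorithm in O(m + k log^{O(1)} k) expected time, using Wice [2026];*

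*(c) deterministically in O(m + k^{3/2} log⁷ k) time, using Hopcroft and Karp [1973].*

Part (c) shows that linear time on dense graphs does not depend on the recent flow algorithms. It gives O(m) time whenever m ≥ n^{3/2} log⁷ n, and so improves the O(n² log n) bound to O(n²) on all simple graphs.

## 5. A REDUCTION FROM BIPARTITE MATCHING

Path graphs are a special class, so one might hope to avoid a general matching subroutine. We show that they are as hard to match as arbitrary bipartite graphs.

Let F be a bipartite graph with sides X and Y, with N edges, and with no isolated nodes. Let μ be the size of its maximum matching. We build a tree consisting of paths, called *legs*, that share only a common center.

- The leg of x ∈ X is a single arc of cost 1.
- The leg of y ∈ Y has deg(y) arcs. Its outermost arc has cost 0, and the others have cost 1.

For each edge xy of F, we add a nontree arc of cost 0 between the tips of the legs of x and y. The resulting graph is simple, with n ≤ 2N + 1 and m ≤ 3N. The gain of a matching in its path graph is the number of nontree arcs matched to tree arcs of cost 1.

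**Lemma 7.** *The largest gain is N − |Y| + μ. A matching of largest gain yields a maximum matching of F in O(N) time.*

**Proof.** Take a maximum matching of F. For each of its edges xy, match the corresponding nontree arc to the leg of x. For each y ∈ Y, at least deg(y) − 1 of its nontree arcs remain. Match deg(y) − 1 of them to the arcs of cost 1 on the leg of y. The total gain is μ + Σ_y (deg(y) − 1) = N − |Y| + μ.

Conversely, take a matching M of the path graph and discard its edges of gain zero. Call y ∈ Y *full* if all deg(y) nontree arcs at its tip are matched. If f nodes are full, then g(M) ≤ N − |Y| + f.

The leg of a full node y has only deg(y) − 1 arcs of cost 1. So some nontree arc at y is matched to the leg of a node x ∈ X; choose the corresponding edge xy of F. Each such leg has only one arc, so the chosen edges form a matching of size f. Hence f ≤ μ, and f = μ when M has largest gain. ♦

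By duality, the least deviation in the inverse problem also equals N − |Y| + μ. Together with Theorem 3, this gives the following equivalence.

**Theorem 4.** *Maximum matching in a bipartite graph with N edges reduces in O(N) time to node weighted matching on the path graph of a simple graph with O(N) nodes and arcs and costs in {0, 1}. Computing the size of the matching reduces in the same way to the inverse spanning tree problem. Consequently, for every fixed β ≥ 1, the following statements are equivalent, both for deterministic time and for Las Vegas expected time:*

*(a) node weighted matching on path graphs can be solved in O(m + n^β log^{O(1)} n) time;*

*(b) maximum bipartite matching can be solved in O(N^β log^{O(1)} N) time.*

In particular, a deterministic version of Theorem 3(b) exists exactly when bipartite matching has a deterministic near-linear time algorithm.
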